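\documentclass[draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\shape}{shape}
\DeclareMathOperator{\EV}{E}

\newcommand{\Rate}{\mathrm{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{example}{\par\medskip\textit{Example: }}{\par\medskip}

\begin{document}

\title{A Max-Flow Min-Cut Theorem for\\ Linear Network Coding over Finite Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
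\maketitle

\begin{abstract}
Physical-layer network coding turns a wireless network into a network of matrix channels over a finite ring, in which relays forward linear combinations of packets. This paper determines the multicast capacity region of that architecture. The channels are assumed free of additive noise, with transfer matrices that are i.i.d.\ in time and known to the sinks. The ring, the packet module, the topology, the law of the matrices, the memory of the relays, and the codes at the sources and sinks are arbitrary. The answer is a minimum over cuts of a new kind, which assign a submodule to each node, and random linear network coding attains it. It can be zero when the classical min-cut is positive. Over chain rings, the theorem gives the limiting expected shape of the end-to-end transfer matrix and a closed form for symmetric layered networks. It also covers nonlinear relays. For free packets over a commutative ring, polynomial relays are no better than linear ones. For free packets over $\ZZ_{2^s}$, the least finite-difference degree at which relays attain the classical min-cut in every such network is exactly $s2^{s-1}$.
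\end{abstract}

\section{Introduction}

A \emph{network of matrix channels} over a finite ring $R$ is a set $V$ of nodes in which the packets $\bm{y}_v$ received by node $v$ are related to the packets $\bm{x}_u$ sent by the nodes $u$ through
\begin{equation} \label{eq:law}
\bm{y}_v = \sum_{u \in V} \bm{A}_{vu} \bm{x}_u .
\end{equation}
Packets belong to a finite $R$-module $W$, and the $\bm{A}_{vu}$ are matrices over $R$.\footnote{Random signals, matrices, and maps are set in bold. Logarithms are natural unless another base is announced.} If every relay forwards linear combinations of what it has heard, a source and a sink are joined by a single \emph{multiplicative matrix channel} (MMC). When $R$ is a field, nothing is lost by this restriction: linear relays attain the min-cut, both in wired networks~\cite{ACLY,LYC,KM,Ho} and in networks with broadcast and interference~\cite{ADT,KimMedard}.

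In physical-layer network coding, however, the ring is dictated by the modulation or by the nested lattices in use, and it need not be a field~\cite{NG,FSK}. This led N\'obrega, Feng, Silva, and Uch\^oa-Filho~\cite{NFSU} to study MMCs over finite chain rings. They expressed the coherent capacity in terms of the expected \emph{shape} of the end-to-end transfer matrix and gave efficient codes that achieve it. Related channels are treated in~\cite{FNKS}. In these works the law of the end-to-end matrix is given. But that law is produced by the relays, and so a prior question remains: what is the best end-to-end channel that linear relays can create in a given network?

Earlier results do not answer it. With unrestricted relays the capacity is the classical min-cut~\cite{ADT,NNC}, but the codes that prove this use unstructured maps. Linear coding over rings has been studied for wired networks, whose links deliver symbols unchanged~\cite{DFZ,CZ}; its shortcomings there arise from non-multicast demands. Finally, group codes can fall short of the capacity of a single link~\cite{Ahlswede,CF,SP}. That loss is due to the encoder, and it disappears if, as here, the source may use any code.

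Our main contribution is a max-flow min-cut theorem that answers the question for every finite ring (Theorems~\ref{thm:main} and~\ref{thm:ring}). We assume, as in~\cite{NFSU}, that there is no additive noise and that the transfer matrices are i.i.d.\ and known to the sinks. A classical cut puts each node on the side of the source or on the side of the sink. Our cuts give each node a submodule of $W$, the two classical choices being $W$ and $0$. The minimum values of these cuts describe the capacity region of linear relaying for any number of sources and sinks, when each sink wants all messages. Random linear network coding, performed across time and without channel knowledge, achieves the region.

Over chain rings we then obtain the whole limiting expected shape of the end-to-end matrix (Theorem~\ref{thm:shape}). For symmetric layered networks, this extends the capacity formula of~\cite{NFSU} from one hop to any number of hops (Theorem~\ref{thm:layered}). For independent uniform coefficients over a local ring with residue field $\FF_q$, linear relays retain a fraction at least $1-1/q$ of the capacity, and this constant is sharp (Theorem~\ref{thm:price}). The main theorem also applies to nonlinear relays, and we use it to find the exact degree that relays over $\ZZ_{p^s}$ need in order to reach the classical min-cut (Theorem~\ref{thm:degree}).

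The proof joins two known ideas. One is to follow which nodes can distinguish two transmissions~\cite{ACLY,ADT}. The other is to sort differences of codewords by the subgroup they generate~\cite{CF,SP}. The formula also has algebraic relatives. For vector spaces and one relay between two perfect links, it is the Fortin--Reutenauer formula for noncommutative rank~\cite{FR}. For chain rings, its cuts resemble the dual variables for valuations of generic determinants~\cite{Murota,Hirai}. We do not use these algebraic results.

Section~\ref{sec:background} fixes notation, Section~\ref{sec:motivation} gives two examples, and Section~\ref{sec:model} defines the model. Section~\ref{sec:review} recalls the known capacity results. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:rings} applies it to rings, and Section~\ref{sec:conclusion} lists open problems.

\section{Background on Groups and Rings} \label{sec:background}

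\subsection{Finite Abelian Groups}

We write $|B:U|$ for the index of a subgroup $U$ in $B$, and $\langle e_1,\ldots,e_\tau \rangle$ for the subgroup generated by $e_1,\ldots,e_\tau$. Two facts are used repeatedly. A homomorphism maps the uniform distribution to the uniform distribution on its image. Also, any two subgroups satisfy
\begin{equation} \label{eq:modular}
|U+U'| \, |U \cap U'| = |U| \, |U'| .
\end{equation}

\subsection{Finite Chain Rings}

Rings are finite, have an identity, and are commutative unless stated otherwise. We use the terminology of~\cite{NFSU}. The ideals of a \emph{$(q,s)$ chain ring} are $R \supset \pi R \supset \cdots \supset \pi^s R = 0$, with $|\pi^i R| = q^{s-i}$. For a non-decreasing sequence $\lambda = (\lambda_0,\ldots,\lambda_{s-1})$ of non-negative integers, put $\lambda_{-1}=0$, $|\lambda| = \sum_i \lambda_i$, and
\[
R^\lambda = \bigoplus_{i=0}^{s-1} (\pi^i R)^{\lambda_i - \lambda_{i-1}} .
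\]
Up to isomorphism these are all the finite $R$-modules. A matrix $A \in R^{m \times n}$ has \emph{shape} $\rho$ if its column span is isomorphic to $R^\rho$. The Smith normal form shows that $\rho_0$ is the rank of $A$ modulo $\pi$ and that
\begin{equation} \label{eq:partial}
\log_q |A (\pi^{s-j} R)^n| = \rho_0 + \cdots + \rho_{j-1}, \qquad 0 \leq j \leq s .
\end{equation}

\subsection{The Degree of a Map}

For a map $f$ between abelian groups, let $(\Delta_h f)(y) = f(y+h)-f(y)$. We say that $f$ has \emph{(finite-difference) degree} at most $k$ if $\Delta_{h_0} \cdots \Delta_{h_k} f = 0$ for all $h_0,\ldots,h_k$; see~\cite{AM}. Degree at most one means affine, and an affine substitution does not raise the degree. Over $\FF_p$ this is the total degree of the reduced polynomial of $f$. Over $\ZZ_{p^s}$, a map of finite degree need not be a polynomial with coefficients in the ring.

\section{Motivating Examples} \label{sec:motivation}

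\subsection{A Network That Linear Relays Cannot Use}

Let $R=W=\ZZ_4$, and let a source reach a sink through one relay. Suppose that each of the two hops multiplies its input by $2$. Each hop carries one bit, and a relay that maps $0 \mapsto 0$ and $2 \mapsto 1$ delivers that bit. A linear relay only ever hears elements of $2\ZZ_4$. However many it combines, it sends an element of $2\ZZ_4$, and the sink receives zero.

\subsection{A Cut That Passes Through a Node}

Now let the two gains be uniform on $\ZZ_4$ and drawn afresh at each use. Each hop carries $\frac12 \cdot 2 + \frac14 \cdot 1 = 1.25$ bits. Consider an observer who knows the gains and wants to reproduce what the sink receives from a linear relay. We first tell the observer the relay's reception modulo $2$. This costs one bit when the first gain is odd, and nothing otherwise. By linearity, the observer now knows the relay's transmission modulo $2$. The missing part lies in $2\ZZ_4$, and it affects the sink only when the second gain is odd, which costs one more bit. The average cost is $\frac12+\frac12$, so linear relaying conveys at most one bit per use.

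This argument splits the relay along the submodule $2\ZZ_4$. We shall see that the best bound of this type is always tight.

\section{Network Model} \label{sec:model}

It is convenient to work with groups first. Each node $v$ of a finite set $V$ has finite abelian groups $\calX_v$ and $\calY_v$ as its transmit and receive alphabets. Put $\calX = \bigoplus_v \calX_v$ and $\calY = \bigoplus_v \calY_v$, and assume $\calY \neq 0$. At time $\tau$,
\[
\bm{y}(\tau) = \bm{A}(\tau) \bm{x}(\tau) + \bm{z}(\tau),
\]
where $\bm{A}(\tau) : \calX \to \calY$ is a homomorphism and the pairs $(\bm{A}(\tau),\bm{z}(\tau))$ are i.i.d.\ copies of an arbitrary pair $(\bm{A},\bm{z})$. Cycles are allowed. The network is \emph{noiseless} if $\bm{z}=0$, and \emph{static} if $\bm{A}$ is constant. A \emph{network over $(R,W)$} is the noiseless case~\eqref{eq:law}, in which $\calX_v = W^{n_v}$, $\calY_v = W^{m_v}$, and $\bm{A}$ is a matrix over $R$.

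The operations available to node $v$ form its \emph{relay class}. This is a sequence $\calF_{v,0}, \calF_{v,1}, \ldots$, where $\calF_{v,\tau}$ is an additive group of maps $\calY_v^\tau \to \calX_v$ containing the constants. We require an inclusion-preserving map $\Phi_v$, from subgroups of $\calY_v$ to subgroups of $\calX_v$, such that
\begin{equation} \label{eq:class}
\{ f(y) - f(y') : f \in \calF_{v,\tau} \} = \Phi_v \big( \langle y_1 - y'_1, \ldots, y_\tau - y'_\tau \rangle \big)
\end{equation}
for all $\tau$ and all $y,y' \in \calY_v^\tau$. Different nodes may have different classes. The main examples are as follows, and two more appear in Section~\ref{sub:nonlinear}.
\begin{itemize}
\item \emph{Linear relays.} Fix an additive group $\calH_v$ of homomorphisms $\calY_v \to \calX_v$, and allow the maps $y \mapsto x_0 + \sum_i G_i y_i$ with $x_0 \in \calX_v$ and $G_i \in \calH_v$. Then $\Phi_v(U) = \sum_{G \in \calH_v} GU$. In a network over $(R,W)$, ``linear'' refers to $\calH_v = R^{n_v \times m_v}$ acting on packets.
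\item \emph{Unrestricted relays.} All maps are allowed. Then $\Phi_v(0)=0$, and $\Phi_v(U) = \calX_v$ for $U \neq 0$.
\end{itemize}

Let $\calS \subseteq V$ be the set of sources, which hold independent uniform messages, and let $\calD \subseteq V$ be the set of sinks. The two sets may overlap. In a \emph{code} of length $N$, node $v$ sends $f(\bm{y}_v(1),\ldots,\bm{y}_v(\tau-1))$ at time $\tau$, for some $f \in \calF_{v,\tau-1}$. The choice of $f$ may depend in any way on the node's own message, on common randomness, and even on $\bm{A}^N = (\bm{A}(1),\ldots,\bm{A}(N))$. In particular, a source can send any codeword. Each sink estimates all messages from its receptions, its own message, the common randomness, and $\bm{A}^N$.

The \emph{capacity region} is the closure of the set of rate tuples $(\Rate_v)_{v \in \calS}$ achievable with vanishing error probability. We write $\Rate(S) = \sum_{v \in S} \Rate_v$. The codes that we construct use $\bm{A}^N$ only at the sinks.

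\section{Review of Known Capacity Results} \label{sec:review}

For $\Omega \subseteq V$, let $\bm{A}_\Omega$ be the block of $\bm{A}$ from the nodes in $\Omega$ to the nodes outside it. For disjoint $S,D \subseteq V$, the \emph{classical min-cut} is
\[
\bar{C}(S,D) = \min_{S \subseteq \Omega \subseteq V \setminus D} \EV [ \log |\im \bm{A}_\Omega| ] .
\]
We write $t$ for $\{t\}$ in such expressions. The following is a case of the results of Avestimehr, Diggavi, and Tse and of Lim et al., with $\bm{A}$ regarded as part of what each sink observes.

\begin{theorem} \label{thm:known} \cite{ADT,NNC}
With unrestricted relays, the capacity region of a noiseless network is given by $\Rate(S) \leq \bar{C}(S,t)$ for all $t \in \calD$ and $S \subseteq \calS \setminus \{t\}$.
\end{theorem}

For one hop over a chain ring, the value is explicit.

\begin{theorem} \label{thm:onehop} \cite{NFSU}
The coherent MMC over a $(q,s)$ chain ring, with packets in $R^\lambda$ and a transfer matrix of random shape $\bm{\rho}$, has capacity $\sum_{i=0}^{s-1} \EV[\bm{\rho}_{s-1-i}] \lambda_i$ in $q$-ary digits.
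\end{theorem}

\section{The Max-Flow Min-Cut Theorem} \label{sec:main}

\subsection{Capacity Region}

Let $S,D \subseteq V$ be disjoint. A \emph{cut} is a subgroup $U = \bigoplus_v U_v$ of $\calY$, where $U_v \subseteq \calY_v$ and $U_v = 0$ for $v \in D$. Put
\[
P(U) = \bigoplus_{v \in S} \calX_v \oplus \bigoplus_{v \notin S} \Phi_v(U_v),
\qquad
\bm{B}_U = \bm{A} P(U) + U .
\]
The \emph{value} of the cut is
\begin{equation} \label{eq:value}
c(U) = \EV [ \log |\bm{B}_U : U| ] + H(\bm{z} \bmod \bm{B}_U \mid \bm{A}),
\end{equation}
whose second term vanishes in a noiseless network. Let $C(S,D) = \min_U c(U)$.

\begin{theorem} \label{thm:main}
For every noiseless network and every choice of relay classes, the capacity region consists of the non-negative tuples with
\[
\Rate(S) \leq C(S,t) \qquad \text{for all } t \in \calD \text{ and } S \subseteq \calS \setminus \{t\} .
\]
It is achieved by relays that draw their maps uniformly at random from their classes. In particular, the region depends on the classes only through the maps $\Phi_v$.
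\end{theorem}

\begin{example}
Enlarging $U$ while keeping $P(U)$ fixed cannot increase $|\bm{B}_U:U|$. With unrestricted relays we may thus take each $U_v$ to be $0$ or $\calY_v$, so that $C = \bar{C}$ and Theorem~\ref{thm:known} is recovered. For one linear relay $v$ between two perfect links, the capacity is the minimum of $\log |\calY_v : U_v| + \log |\Phi_v(U_v)|$. When $\calH_v$ is a space of matrices over $\FF_p$, this is $\log p$ times its noncommutative rank~\cite{FR}.
\end{example}

The proof rests on two lemmas, both of which allow noise. We write $\bm{y}_D^N$ for everything received by the nodes in $D$, and $\bm{B}_U(\tau) = \bm{A}(\tau)P(U)+U$.

\begin{lemma} \label{lem:upper}
For any code, let $\bm{K}$ consist of $\bm{A}^N$, the common randomness, and the messages of the nodes outside $S$. Then $H(\bm{y}_D^N \mid \bm{K}) \leq N C(S,D)$.
\end{lemma}

\begin{proof}
Fix a cut $U$ and let $\bar{\bm{y}}(\tau) = \bm{y}(\tau) \bmod U$. The map used at time $\tau$ by a node $v \notin S$ is determined by $\bm{K}$. By~\eqref{eq:class} and the monotonicity of $\Phi_v$, its value modulo $\Phi_v(U_v)$ depends only on its arguments modulo $U_v$. Hence $\bm{K}$ and $\bar{\bm{y}}^{\tau-1}$ determine $\bm{x}(\tau)$ modulo $P(U)$, and therefore $\bm{A}(\tau)\bm{x}(\tau)$ modulo $\bm{B}_U(\tau)$. To specify $\bar{\bm{y}}(\tau)$, it remains to give $\bm{z}(\tau)$ modulo $\bm{B}_U(\tau)$ and one of $|\bm{B}_U(\tau):U|$ cosets of $U$. Thus
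\[
H(\bar{\bm{y}}(\tau) \mid \bar{\bm{y}}^{\tau-1}, \bm{K}) \leq c(U).
\]
Sum over $\tau$, and note that $\bar{\bm{y}}^N$ determines $\bm{y}_D^N$ because $U_v=0$ on $D$.
\end{proof}

In the \emph{random code} of length $N$, the maps $\bm{g}_{v,\tau} \in \calF_{v,\tau-1}$ are independent and uniform, and
\begin{equation} \label{eq:random}
\bm{x}_v(\tau) = \bm{g}_{v,\tau} \big( \bm{y}_v(1),\ldots,\bm{y}_v(\tau-1) \big) + \bm{w}_v(\tau).
\end{equation}
Let $H_N(S,D) = H(\bm{y}_D^N \mid \bm{A}^N, \bm{g})$, evaluated when the injected symbols $\bm{w}_v(\tau)$ are independent and uniform on $\calX_v$ for $v \in S$, and zero for $v \notin S$.

\begin{lemma} \label{lem:lower}
Let $d = \lceil \log_2 |\calY| \rceil$ and $\Lambda = d(d + \log N)$. Then
\[
N C(S,D) - 2\Lambda - d\sqrt{10 N \Lambda} \;\leq\; H_N(S,D) \;\leq\; N C(S,D).
\]
For a static noiseless network the square-root term can be dropped.
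\end{lemma}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}, with the injected symbols as messages. For the lower bound, write $C = C(S,D)$.

\textit{Step 1 (two runs).} Run the network a second time with the same $\bm{A}^N$ and $\bm{g}$. Use fresh symbols $\bm{w}'$, and fresh noise $\bm{z}'(\tau)$ drawn from its conditional law given $\bm{A}(\tau)$. Primes refer to this run. Let $\mathcal{E}$ be the event that the nodes in $D$ receive the same sequences in both runs. The runs are i.i.d.\ given $(\bm{A}^N,\bm{g})$, so Jensen's inequality gives
\begin{equation} \label{eq:jensen}
H_N(S,D) = \EV \big[ -\log \Pr[\mathcal{E} \mid \bm{A}^N,\bm{z}^N,\bm{g},\bm{w}] \big]
\geq \EV \big[ -\log \Pr[\mathcal{E} \mid \bm{A}^N,\bm{z}^N] \big].
\end{equation}

\textit{Step 2 (chains of cuts).} Put $\bm{e}(\tau) = \bm{y}(\tau)-\bm{y}'(\tau)$ and
\[
\bm{U}(\tau) = \bigoplus_v \langle \bm{e}_v(1),\ldots,\bm{e}_v(\tau) \rangle .
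\]
Call a sequence $\calU = (U(0),\ldots,U(N))$ of cuts a \emph{chain} if $0 = U(0) \subseteq \cdots \subseteq U(N)$. On $\mathcal{E}$, the sequence $\bm{U}$ is a chain. A chain can be built by adjoining one element at a time, and each new element at least doubles the subgroup. So it is described by $d$ pairs (time, element), after padding with the pair $(1,0)$. There are thus at most $(N|\calY|)^d \leq e^\Lambda$ chains. For the same reason, the set $J(\calU)$ of times $\tau \geq 1$ with $U(\tau)=U(\tau-1)$ has at least $N-d$ elements.

\textit{Step 3 (the probability of a chain).} Condition on $\bm{A}^N$, $\bm{z}^N$, and both runs up to time $\tau-1$, and let $U = \bm{U}(\tau-1)$. The maps $\bm{g}_{v,\tau}$ are still independent and uniform. Since $f \mapsto f(y)-f(y')$ is a homomorphism, \eqref{eq:class} shows that $\bm{x}_v(\tau)-\bm{x}'_v(\tau)$ is uniform on $\Phi_v(U_v)$ for $v \notin S$. For $v \in S$, the injected symbols make it uniform on $\calX_v$. Hence $\bm{x}(\tau)-\bm{x}'(\tau)$ is uniform on $P(U)$, and its image under $\bm{A}(\tau)$, taken modulo $U$, is uniform on $\bm{B}_U(\tau)/U$. It is also independent of $\bm{z}'(\tau)$. The probability that $\bm{e}(\tau) \in U$ is therefore $\exp(-\bm{\iota}_U(\tau))$, where
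\[
\bm{\iota}_U(\tau) = \log |\bm{B}_U(\tau):U| - \log \Pr \big[ \bm{z}'(\tau) \in \bm{z}(\tau) + \bm{B}_U(\tau) \bigm| \bm{A}(\tau), \bm{z}(\tau) \big].
\]
For a chain $\calU$, put $\bm{I}(\calU) = \sum_{\tau \in J(\calU)} \bm{\iota}_{U(\tau)}(\tau)$. Multiplying conditional probabilities over time, we get $\Pr[\bm{U} = \calU \mid \bm{A}^N,\bm{z}^N] \leq \exp(-\bm{I}(\calU))$. A union bound in~\eqref{eq:jensen} yields
\begin{equation} \label{eq:minchain}
H_N(S,D) \geq \EV \Big[ \min_{\calU} \bm{I}(\calU) \Big] - \Lambda .
\end{equation}

\textit{Step 4 (concentration).} For a fixed cut, $\bm{\iota}_U(\tau)$ is a non-negative function of $(\bm{A}(\tau),\bm{z}(\tau))$ with mean $c(U) \geq C$. As $C \leq \log|\calY| \leq d$, every chain has $\EV[\bm{I}(\calU)] \geq NC-d^2 \geq NC - \Lambda$. In a static noiseless network $\bm{I}(\calU)$ is constant, and we are done.

In general, $\bm{\iota}_U(\tau) > \log|\calY| + x$ requires $\bm{z}(\tau)$ to fall in a coset of $\bm{B}_U(\tau)$ of conditional probability less than $e^{-x}/|\calY : \bm{B}_U(\tau)|$. This happens with probability at most $e^{-x}$. Hence $\EV[\bm{\iota}_U(\tau)^2] \leq d^2+2d+2 \leq 5d^2$. Using $e^{-x} \leq 1-x+x^2/2$ for $x \geq 0$, and independence over time, we obtain for $\theta>0$
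\[
\EV[ e^{-\theta \bm{I}(\calU)} ] \leq \exp \big( -\theta (NC-\Lambda) + \tfrac52 \theta^2 d^2 N \big).
\]
By Jensen's inequality,
\[
\EV \Big[ \min_{\calU} \bm{I}(\calU) \Big]
\geq -\frac1\theta \log \sum_{\calU} \EV[ e^{-\theta \bm{I}(\calU)} ]
\geq NC - \Lambda - \frac{\Lambda}{\theta} - \frac52 \theta d^2 N .
\]
For the best $\theta$, the last two terms amount to $-d\sqrt{10N\Lambda}$. Now use~\eqref{eq:minchain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fano's inequality and Lemma~\ref{lem:upper}, reliable codes satisfy
\[
N\Rate(S) \leq H(\bm{y}_t^N \mid \bm{K}) + o(N) \leq NC(S,t) + o(N).
\]

For achievability, fix $N$ and restart the random code, with fresh maps, every $N$ uses. Let each source $v$ choose its block $\bm{w}_v \in \calX_v^N$ in~\eqref{eq:random}. This creates a memoryless multiple-access channel with one receiver per sink. Receiver $t$ observes $(\bm{y}_t^N,\bm{A}^N,\bm{g})$, and it knows its own message if it has one. Random coding with independent uniform inputs~\cite{EGK} achieves, at all receivers at once, the tuples with
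\[
N\Rate(S) \leq I(\bm{w}_S ; \bm{y}_t^N \mid \bm{w}_{\calS \setminus S}, \bm{A}^N, \bm{g})
\qquad (t \in \calD,\ S \subseteq \calS \setminus \{t\}).
\]
Adding a known constant to a uniform member of a relay class gives another uniform member. Known injected symbols can thus be absorbed into $\bm{g}$, and
\begin{equation} \label{eq:mi}
I(\bm{w}_S ; \bm{y}_t^N \mid \bm{w}_{\calS \setminus S}, \bm{A}^N, \bm{g}) = H_N(S,t) - H_N(\emptyset,t).
\end{equation}
Without noise, $H_N(\emptyset,t)=0$. By Lemma~\ref{lem:lower}, $H_N(S,t)/N \to C(S,t)$.
\end{proof}

\subsection{Extension to Additive Noise}

The lemmas also give the exact rates of random linear network coding when errors occur inside the network.

\begin{proposition} \label{prop:noise}
Let all relay classes be linear, and allow noise. The multiple-access channel created by the random code of length $N$ has capacity region
\[
\Rate(S) \leq \big( H_N(S,t)-H_N(\emptyset,t) \big)/N \qquad (t \in \calD,\ S \subseteq \calS \setminus \{t\}),
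\]
and the right-hand side tends to $C(S,t)-C(\emptyset,t)$ as $N \to \infty$.
\end{proposition}

\begin{proof}
Given $(\bm{A}^N,\bm{g})$, the output at $t$ is a homomorphic image of $\bm{w}$ plus a term independent of $\bm{w}$. Its entropy given $\bm{w}$ does not depend on the input law. Its entropy given $\bm{w}_{\calS \setminus S}$ cannot decrease when an independent uniform element is added to $\bm{w}_S$. So independent uniform inputs maximize all the mutual informations in~\eqref{eq:mi} at once. The limit follows from Lemma~\ref{lem:lower}.
\end{proof}

With noise, random relays need not be the best linear relays, so Proposition~\ref{prop:noise} concerns the random code only.

\subsection{Computational Complexity}

With linear relays, the random code gives $\bm{y}_D^N = \bm{T}_N \bm{w}_S$ plus a known constant in a noiseless network. We call $\bm{T}_N$ the \emph{end-to-end map}. Then
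\begin{equation} \label{eq:T}
H_N(S,D) = \EV[ \log |\im \bm{T}_N| ].
\end{equation}
This lets us find the min-cut without enumerating cuts. Suppose that the network is also static, that the alphabets are given as products of cyclic $p$-groups, and that each $\calH_v$ is given by generators. Then $C(S,D)/\log p$ is an integer. The deficit $NC(S,D) - \log|\im \bm{T}_N|$ is always non-negative by Lemma~\ref{lem:upper}, and its mean is at most $2\Lambda$. Choose $N = O(d^2)$ with $6\Lambda < N \log 2$. By Markov's inequality, the integer equals $\lceil N^{-1}\log_p |\im \bm{T}_N| \rceil$ with probability at least $2/3$. Integer linear algebra therefore computes it in randomized polynomial time.

\section{Networks over a Finite Ring} \label{sec:rings}

All networks in this section are networks over $(R,W)$, and hence noiseless.

\subsection{Submodule Cuts}

A \emph{submodule cut} is a family $M = (M_v)$ of submodules of $W$ with $M_v = W$ on $S$ and $M_v = 0$ on $D$. Put $P_M = \bigoplus_v M_v^{n_v}$ and $U_M = \bigoplus_v M_v^{m_v}$, and define
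\[
c(M) = \EV [ \log |\bm{A}P_M + U_M : U_M| ], \qquad C_W(S,D) = \min_M c(M).
\]
Restricting every $M_v$ to be $0$ or $W$ gives the classical min-cut.

\begin{theorem} \label{thm:ring}
Let $R$ be a finite ring, not necessarily commutative, and let $W$ be a finite left $R$-module. For linear relays, $C(S,D) = C_W(S,D)$. Thus the capacity region of linear relaying is given by $\Rate(S) \leq C_W(S,t)$ for all $t \in \calD$ and $S \subseteq \calS \setminus \{t\}$.
\end{theorem}

\begin{proof}
Given a cut $U$, let $M_v = W$ for $v \in S$, and otherwise let $M_v$ be the submodule generated by the entries of the elements of $U_v$. Then $P(U) = P_M$ and $U \subseteq U_M$, so $c(M) \leq c(U)$. Conversely, a submodule cut $M$ gives the cut $U_M$, with $P(U_M) \subseteq P_M$ and hence $c(U_M) \leq c(M)$. Apply Theorem~\ref{thm:main}.
\end{proof}

From now on we fix $S$ and $D$ and omit them from the notation.

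\begin{lemma} \label{lem:structure}
\begin{enumerate}
\item $C_{W \oplus W'} = C_W + C_{W'}$, and $C_W \geq C_Q + C_{W/Q}$ for every submodule $Q$.
\item The nodewise sum of two minimum submodule cuts is a minimum submodule cut. In particular, there is a largest one. The same holds among classical cuts.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\bm{T}_N$ is given by a matrix over $R$ whose law does not depend on $W$. Let $n$ be its number of columns. The size of $\bm{T}_N W^n$ is multiplicative over direct sums. Also, $\bm{T}_N W^n$ maps onto $\bm{T}_N (W/Q)^n$ with a kernel containing $\bm{T}_N Q^n$. The first claim follows from~\eqref{eq:T} and Lemma~\ref{lem:lower}.

For the second, write $\bm{B}_M = \bm{A}P_M+U_M$. Then $\bm{B}_{M+M'} = \bm{B}_M + \bm{B}_{M'}$ and $\bm{B}_{M \cap M'} \subseteq \bm{B}_M \cap \bm{B}_{M'}$, while $M \mapsto U_M$ preserves both operations. By~\eqref{eq:modular},
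\[
c(M+M') + c(M \cap M') \leq c(M)+c(M').
\]
If both terms on the right are minimal, so are both terms on the left.
\end{proof}

One might hope to gain by letting relays also mix the symbols within a packet. If the mixing is $R$-linear, there is no gain.

\begin{proposition}
Allowing $\calH_v$ to contain all $R$-module homomorphisms $W^{m_v} \to W^{n_v}$ does not enlarge the capacity region of linear relaying.
\end{proposition}

\begin{proof}
Let $M$ be the largest minimum submodule cut and let $\psi$ be an endomorphism of $W$. By Lemma~\ref{lem:structure}, $M \oplus M$ is a minimum cut for $W \oplus W$. So is its image under the automorphism $(a,b) \mapsto (a,b+\psi a)$, which commutes with $\bm{A}$. The sum of these two cuts is $M \oplus (M+\psi M)$, and it is again minimum. Hence $c(M+\psi M) = C_W$, and maximality gives $\psi M_v \subseteq M_v$ for all $v$. Thus $P(U_M) \subseteq P_M$ holds for the larger class too, and its min-cut is still at most $C_W$.
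\end{proof}

\subsection{The End-to-End Shape over a Chain Ring}

In this subsection and the next, $R$ is a $(q,s)$ chain ring and logarithms are to the base $q$. For $h : V \to \{0,\ldots,s\}$, let $\bm{A}^h$ be the matrix with blocks
\[
\bm{A}^h_{vu} = \pi^{s+h(v)-h(u)} \bm{A}_{vu} .
\]
Only links along which $h$ decreases survive in $\bm{A}^h$. For $0 \leq j \leq s$, define
\[
\gamma_j = \min \big\{ \EV[\, |\shape \bm{A}^h| \,] \;:\; 0 \leq h \leq j,\ h = j \text{ on } S,\ h=0 \text{ on } D \big\},
\]
and put $\bar{\rho}_i = \gamma_{i+1}-\gamma_i$ for $0 \leq i < s$.

\begin{theorem} \label{thm:shape}
Random linear network coding satisfies $\EV[\shape \bm{T}_N]/N \to (\bar{\rho}_0,\ldots,\bar{\rho}_{s-1})$. For every packet module $W = R^\lambda$,
\[
C_W = \sum_{i=0}^{s-1} \bar{\rho}_{s-1-i} \lambda_i .
\]
\end{theorem}

\begin{proof}
First let $W = \pi^{s-j}R$. Its submodule cuts are $M_v = \pi^{s-h(v)}R$, with $h$ as in the definition of $\gamma_j$. Multiplication by $\pi^{s-h(u)}$ maps $R$ onto $M_u$, and multiplication by $\pi^{h(v)}$ embeds $R/M_v$ in $R$. Hence $(\bm{A}P_M+U_M)/U_M$ is isomorphic to the column span of $\bm{A}^h$, and $C_W = \gamma_j$.

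By~\eqref{eq:partial}, \eqref{eq:T}, and Lemma~\ref{lem:lower}, the sum of the first $j$ entries of $\EV[\shape \bm{T}_N]/N$ tends to $\gamma_j$. Taking differences gives the first claim. Lemma~\ref{lem:structure} gives $C_{R^\lambda} = \sum_i (\lambda_i-\lambda_{i-1}) \gamma_{s-i}$, and summation by parts gives the second.
\end{proof}

For one source and one sink, each block of the random code is a coherent MMC with transfer matrix $\bm{T}_N$. The composite codes of~\cite{NFSU} can therefore serve as outer codes, and the combination approaches $C_W$ as $N$ grows.

\subsection{Layered Networks}

Consider a network with $L$ hops. Layer $0$ is the source and layer $L$ is the sink; each may handle several packets per use. The other layers consist of relays that receive and send one packet per use. Layer $l$ hears only layer $l-1$, through a matrix of random shape $\bm{\rho}^{(l)}$. We call the network \emph{symmetric} if the law of each of these matrices is unchanged by permuting its rows or its columns. This holds, for instance, when its entries are i.i.d.

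\begin{theorem} \label{thm:layered}
In a symmetric layered network, $\bar{\rho}_0,\ldots,\bar{\rho}_{s-1}$ are the $s$ smallest of the $sL$ numbers $\EV[\bm{\rho}^{(l)}_i]$, counted with multiplicity. In particular, if all hops have the same expected shape $\EV[\bm{\rho}]$ and $W=R^\lambda$, then
\[
C_W = \sum_{i=0}^{s-1} \EV \big[ \bm{\rho}_{\lfloor (s-1-i)/L \rfloor} \big] \lambda_i ,
\qquad \text{whereas} \qquad
\bar{C} = \sum_{i=0}^{s-1} \EV [ \bm{\rho}_{s-1-i} ] \lambda_i .
\]
\end{theorem}

For $L=1$ this is Theorem~\ref{thm:onehop}. For $L \geq s$ it gives $C_W = \EV[\bm{\rho}_0]\,|\lambda|$, so that only the rank over the residue field counts.

\begin{example}
The network that motivates~\cite{NFSU} has two hops with $3 \times 3$ matrices. Take them uniform over $\ZZ_4$, with $W=\ZZ_4$. There are $1$, $49$, $294$, and $168$ binary $3 \times 3$ matrices of ranks $0$ to $3$. Given $\bm{\rho}_0$, the difference $\bm{\rho}_1-\bm{\rho}_0$ is the rank of a uniform binary matrix of order $3-\bm{\rho}_0$. Hence $\EV[\bm{\rho}] \approx (2.2285, 2.6456)$. The capacity is about $4.874$ bits per use, and that of linear relaying is about $4.457$.
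\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:layered}]
The value of a submodule cut is a sum of one term per hop. Permuting the relays within a layer preserves all values, so it fixes the largest minimum cut. For $W = \pi^{s-j}R$ we may thus take $h$ equal to a constant $h_l$ on layer $l$. Put $\delta_l = \max\{h_{l-1}-h_l,0\}$. By~\eqref{eq:partial}, the value is
\[
\sum_{l=1}^{L} \sum_{i<\delta_l} \EV[\bm{\rho}^{(l)}_i].
\]
We always have $\sum_l \delta_l \geq j$, and every non-negative integer choice with sum $j$ occurs. Each $\EV[\bm{\rho}^{(l)}]$ is non-negative and non-decreasing. So $\gamma_j$ is the sum of the $j$ smallest of the $sL$ numbers, and Theorem~\ref{thm:shape} gives $C_W$. In the same way, some minimum classical cut is constant on layers, so $\bar{C}$ is the least one-hop capacity.
\end{proof}

\subsection{The Price of Linearity}

\begin{theorem} \label{thm:price}
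\begin{enumerate}
\item Let $R$ act faithfully on $W \neq 0$. If $R$ is a field, then $C_W = \bar{C}$ in every network over $(R,W)$. Otherwise, some static two-hop network has $C_W = 0 < \bar{C}$.
\item Let $R$ be local with residue field $\FF_q$. Suppose that each entry of $\bm{A}$ is either identically zero or uniform on $R$, independently of the others. Then $C_W \geq (1-1/q) \bar{C}$. For each $q$, no larger constant is valid for all such rings and networks.
\end{enumerate}
\end{theorem}

\begin{proof}
Over a field, both $C_W$ and $\bar{C}$ are proportional to $\dim W$, and in dimension one all cuts are classical. A finite ring that is not a field has non-zero elements $a,b$ with $ab=0$. In the two-hop line with gains $a$ and $b$, giving the relay the submodule $aW$ yields a cut of value $0$. On the other hand, $\bar{C} = \min\{\log|aW|,\log|bW|\}>0$.

For the second part, let $\nu(\Omega)$ be the largest number of random entries of $\bm{A}_\Omega$ with no two in the same row or column. Let $\nu$ be its minimum over classical cuts. By K\H{o}nig's theorem, $\nu(\Omega)$ rows and columns cover all the random entries, so $\bar{C} \leq \nu \log|W|$.

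Now reduce $\bm{A}_\Omega$ to $\FF_q$, and place $\nu(\Omega)$ random entries on the diagonal of a square submatrix. Pass from one leading principal submatrix to the next. Bordering a largest non-zero minor shows that the rank increases for all but at most one value of the new diagonal entry. Hence the expected rank is at least $(1-1/q)\nu(\Omega)$, and $C_{\FF_q} \geq (1-1/q)\nu \log q$. The module $W$ has a composition series with $\log_q|W|$ factors, each isomorphic to $\FF_q$. By Lemma~\ref{lem:structure}, $C_W \geq (1-1/q)\nu\log|W|$.

For sharpness, take a $(q,s)$ chain ring, $W=R$, and a line of $s$ hops with uniform scalar gains. Here $\EV[\bm{\rho}_i] = 1-q^{-i-1}$. Theorem~\ref{thm:layered} gives $C_W = s(1-1/q)$ and $\bar{C} \geq s-1$ in $q$-ary digits. Let $s \to \infty$.
\end{proof}

\subsection{Extension to Nonlinear Relays} \label{sub:nonlinear}

We finally ask how much nonlinearity is needed to close the gap. We take $W=R$. This covers free packets $R^\ell$, since each packet may be treated as $\ell$ symbols. A relay is \emph{polynomial} if each symbol it sends is a polynomial, with coefficients in $R$, in the symbols it has received.

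\begin{theorem} \label{thm:degree}
Consider networks over $(R,R)$.
\begin{enumerate}
\item For every finite commutative ring $R$, polynomial relays have the same capacity region as linear relays.
\item Let $R = \ZZ_{p^s}$ and $k \geq 1$. The maps of finite-difference degree at most $k$ form a relay class, so Theorem~\ref{thm:main} gives their capacity region. Put
\[
k^* = p^{s-1} \big( 1+(s-1)(p-1) \big).
\]
If $k \geq k^*$, this region equals that of unrestricted relays in every network. If $k<k^*$, some static two-hop network of positive capacity has capacity zero with these relays.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y,y'$ be two received histories, and let $\mathfrak{a}$ be the ideal generated by the entries of $y-y'$. Every polynomial satisfies $f(y)-f(y') \in \mathfrak{a}$, and linear forms already produce all of $\mathfrak{a}$. So polynomial maps form a relay class with the same $\Phi_v$ as linear maps. The first part follows from Theorem~\ref{thm:main}.

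For the second, define the subgroups
\[
E_a = \{ g(p^a)-g(0) \;:\; g : R \to R \text{ has degree at most } k \}, \qquad 0 \leq a \leq s.
\]
Replacing $g(x)$ by $g(px)$ shows that $E_0 \supseteq \cdots \supseteq E_s = 0$. Suppose $\mathfrak{a} = p^aR$ with $a<s$. Then $y-y' = p^a u$ for a vector $u$ with some unit entry $u_i$. If $f$ is an $R$-valued map of degree at most $k$, so is $g(x) = f(y'+xu)$, and hence $f(y)-f(y') \in E_a$. Conversely, each $g$ arises in this way from $f(\eta) = g(u_i^{-1}(\eta_i-y'_i))$. So~\eqref{eq:class} holds with $\Phi_v(U_v) = E_a^{n_v}$, where $p^aR$ is the ideal generated by the entries of the elements of $U_v$.

If $k \geq k^*$, Lemma~\ref{lem:degree} in the Appendix gives $E_{s-1}=R$. Then $\Phi_v$ is the same as for unrestricted relays. If $k<k^*$, the lemma gives $E_{s-1} \subseteq pR$. Take the two-hop line with both gains equal to $p^{s-1}$, whose capacity is $\log p$. Giving the relay the subgroup $p^{s-1}R$ yields a cut of value zero.
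\end{proof}

Thus degree one suffices over $\FF_p$, while the least sufficient degree is $4$ over $\ZZ_4$, $12$ over $\ZZ_8$, and $s2^{s-1}$ over $\ZZ_{2^s}$.

\section{Conclusion} \label{sec:conclusion}

For noiseless coherent networks over any finite ring, the multicast capacity of linear relaying is a minimum over submodule cuts, and random linear network coding attains it. Over chain rings this determines the expected end-to-end shape on which the codes of~\cite{NFSU} depend. The same theorem measures the loss with respect to the classical min-cut and, over $\ZZ_{p^s}$, the degree needed to avoid it.

Some questions remain. With additive noise we have found the rates of random linear relays, but not those of the best linear relays. We have not treated sinks that do not know the transfer matrices. Finally, our algorithm for the min-cut is randomized, and a deterministic polynomial-time algorithm for all finite rings would be of interest.

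\appendices
\section{Auxiliary Results}

The congruence~\eqref{eq:power} below is a variant of congruences of Weisman~\cite{Weisman} and Wilson~\cite{Wilson}. We include a proof.

\begin{lemma} \label{lem:degree}
Let $r = p^{s-1}$, $\phi = (p-1)r$, and $k^* = r+(s-1)\phi$. There is a map $g : \ZZ_{p^s} \to \ZZ_{p^s}$ of degree at most $k$ with $g(r)-g(0)$ a unit if and only if $k \geq k^*$.
\end{lemma}

\begin{proof}
Let $\calB = \ZZ_{p^s}[\xi]/((1+\xi)^{p^s}-1)$. Both the powers $(1+\xi)^x$ and the powers $\xi^i$, for $0 \leq x,i<p^s$, form bases of $\calB$. Also $\calB/p\calB = \FF_p[\xi]/(\xi^{p^s})$, so $\xi$ is nilpotent. Maps $g$ correspond to linear functionals $\hat{g}$ on $\calB$ through $\hat{g}((1+\xi)^x) = g(x)$. The operator $\Delta_h$ corresponds to multiplication by $(1+\xi)^h-1$, which is a multiple of $\xi$ and equals $\xi$ for $h=1$. Hence $g$ has degree at most $k$ exactly when $\hat{g}$ vanishes on $\xi^{k+1}\calB$.

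We claim that
\begin{equation} \label{eq:power}
\xi^{k^*} = p^{s-1} \xi^r \varepsilon \qquad \text{for a unit } \varepsilon \in \calB .
\end{equation}
Assign the weight $c\phi+i$ to a formal term $b\,p^c\xi^i$ with $b \in \ZZ$. Since $p^s = r+\phi$, the defining relation of $\calB$ is
\[
\xi^{r+\phi} = -\sum_{0<i<p^s} \binom{p^s}{i} \xi^i .
\]
The binomial coefficient is divisible by $p$ for all these $i$, exactly once for $i=r$, and at least twice for $i<r$. As $\phi \geq r$, the right-hand side is $a p\,\xi^r$, with $p \nmid a$, plus terms of weight greater than $r+\phi$. Applying this $s-1$ times, we find that $\xi^{k^*}$ equals $(ap)^{s-1}\xi^r$ plus terms of weight greater than $k^*$.

Using the relation to lower an exponent never lowers the weight, so we may assume $i<r+\phi$ in each of these terms. Then $c\phi+i>k^*$ forces $c \geq s-1$, with $i>r$ if $c=s-1$. Terms with $c \geq s$ vanish in $\calB$. This proves~\eqref{eq:power}, with $\varepsilon \in a^{s-1}+\xi\calB$.

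If $g$ has degree at most $k<k^*$, then $\hat{g}(p^{s-1}\xi^r)=0$ by~\eqref{eq:power}. Since $(1+\xi)^r-1 \equiv \xi^r \pmod p$, this says $p^{s-1}(g(r)-g(0))=0$, so the difference is not a unit. Conversely, let $\hat{g}$ extract the coefficient of $\xi^r$. By the description of $\calB/p\calB$, it vanishes on $p^{s-1}\xi^{r+1}\calB = \xi^{k^*+1}\calB$. The corresponding map $g(x) = \binom{x}{r}$, $0 \leq x<p^s$, thus has degree at most $k^*$, and $g(r)-g(0)=1$.
\end{proof}

\end{document}
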